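\documentclass[11pt]{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\setenumerate{label=(\alph*),topsep=0.2em,itemsep=0.1em}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Po}{\mathbf P}
\newcommand{\So}{\mathbf S}
\newcommand{\No}{\mathbf N}
\newcommand{\nn}{\boldsymbol\Phi}
\newcommand{\pp}{\boldsymbol\Psi}
\newcommand{\reg}{\mathcal R}
\newcommand{\Qreg}{\mathcal Q}
\newcommand{\risk}{\mathcal L}
\newcommand{\cls}{\mathcal N}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
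\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Limits of truncated SVD training for data-driven\\ Morozov regularization with Lipschitz networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven (DD) Morozov regularization minimizes $\norm{\nn(x)-x}^2/2+\lambda\Qreg(x)$ over all signals that fit the data up to the noise level. The network $\nn$ is trained to reproduce clean signals and to repair their truncated SVD reconstructions. We study what this training achieves when the loss is minimized over all maps with $L$-Lipschitz residual $\nn-\Id$. On the support of the signal distribution, the learned term vanishes exactly outside a union of balls centered at the truncated SVD reconstructions. Their radii are at most $M/L$, where $M$ is the largest correction applied to such a reconstruction. The proof rests on a maximum principle for vector-valued Lipschitz extensions. If the problem is ill-posed, $\Qreg$ is the squared norm and the support contains a sufficiently large ball, it follows that every DD-Morozov solution lies within $M/L$ of the classical Morozov solution, for all noise levels and all $\lambda>0$. Without the support condition this holds for at least one minimizer of the loss, and the bound is sharp. In a planar example, DD-Morozov regularization fails for every $L>0$ and $\lambda>0$, although for large $L$ the same network is an accurate post-processor.
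\end{abstract}

\section{Introduction}

We consider the recovery of a signal $x\in\X$ from data
\begin{equation}\label{eq:ip}
 y_\delta=\Ao x+\eta\,,\qquad \norm{\eta}\le\delta\,,
\end{equation}
where $\Ao\colon\X\to\Y$ is a bounded linear operator between Hilbert spaces. Components of $x$ that $\Ao$ annihilates or strongly damps have to be supplied by prior information. A learned regularizer is meant to extract this information from examples. In this paper we bound how much of it reaches the reconstruction under one particular training strategy.

\subsection{Data-driven Morozov regularization}

Haltmeier, Kowar and Tiefenthaler \cite{HKT} combine the residual method \cite{GHS} with a network $\nn\colon\X\to\X$ and a hand-crafted penalty $\Qreg\colon\X\to[0,\infty]$. A DD-Morozov solution is a minimizer of
\begin{equation}\label{eq:dd}
 \reg(x)\coloneqq\frac12\norm{\nn(x)-x}^2+\lambda\Qreg(x)
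 \quad\text{over}\quad
 C\coloneqq\{x\in\X\mid\norm{\Ao x-y_\delta}\le\delta\}\,.
\end{equation}
The network may depend on $\delta$. It is trained on signals $\xi$ and perturbed signals $z_1,\dots,z_J$ by minimizing
\begin{equation}\label{eq:risk}
 \risk(\nn)\coloneqq\E\norm{\nn(\xi)-\xi}^2+\sum_{j=1}^J\E\norm{\nn(z_j)-\xi}^2\,.
\end{equation}
The expectation may in particular be the average over a finite training set. The perturbed signals proposed in \cite[Section~2.2]{HKT} are
\begin{equation}\label{eq:tsvd}
 z_j=\So_{\alpha_j}(\Ao\xi+\eta)\,,
\end{equation}
where the truncated SVD $\So_\alpha$ inverts the positive singular values $\sigma_n$ with $\sigma_n^2\ge\alpha$ and discards the others. For $\alpha_j=0$ and $\eta=0$ these are the perturbations used for the network Tikhonov (NETT) approach \cite{NETT}.

The analysis in \cite{HKT} concerns convergence, as $\delta\to0$, to a solution that minimizes a limiting regularizer. It takes the networks as given, and leaves open whether training by \eqref{eq:risk}, \eqref{eq:tsvd} gives better solutions than $\Qreg$ alone.

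\subsection{Trained regularizers}

All perturbed signals \eqref{eq:tsvd} lie in the subspace $\U$ spanned by the retained singular vectors. Outside $\U$, the loss only asks the residual $\nn-\Id$ to be small. One may hope that a bound on the Lipschitz constant carries the corrections learned on $\U$ into the rest of the space. We determine how far they are carried.

Let $\nn$ minimize \eqref{eq:risk} over all maps with $L$-Lipschitz residual. Write $S$ for the support of the signal distribution, and let $M$ be the supremum of $\norm{\nn(z)-z}$ over the perturbed signals. For bounded training data, $M$ is bounded independently of $L$. Our main results are the following.
\begin{enumerate}
\item On $S$, the learned term is nonzero exactly in the open balls of radius $\norm{\nn(z)-z}/L$ around the perturbed signals $z$ (Theorem~\ref{thm:zero}).
\item Let $\Qreg$ and $\lambda>0$ be arbitrary. If a Morozov solution for $\Qreg$ alone lies in $S$ and has distance at least $M/L$ from $\U$, then every DD-Morozov solution is a Morozov solution for $\Qreg$ alone (Theorem~\ref{thm:general}).
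\item Let $\Qreg=\norm{\cdot}^2/2$, let $\Ao$ not be bounded below on $\U^\perp$, and let $S$ contain a sufficiently large ball. Then learning moves the reconstruction by at most $M/L$, for every $\delta\ge0$ and $\lambda>0$ (Theorem~\ref{thm:quad}).
\item There is a planar example in which the error is essentially that of the pseudoinverse for all $L>0$ and $\lambda>0$. For large $L$, post-processing with the same network is accurate (Theorem~\ref{thm:example}).
\end{enumerate}
For every training distribution, including every finite training set, at least one minimizer satisfies (a)--(c) with $S$ replaced by $\X$. Hence no better guarantee can follow from minimality of the loss in this class alone. For such minimizers the bound in (c) is sharp (Corollary~\ref{cor:sharp}). We also treat networks without the residual connection, asymptotically optimal networks, and growing training sets.

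The convergence results for NETT and its variants \cite{NETT,aNETT,AH} are likewise formulated in terms of assumptions on a given network; see \cite{Hertrich} for other uses of residual regularizers. Minimizers of training objectives have been characterized in several other settings. The closest is \cite{Lunz}, where, under assumptions on the data, the distance to the data manifold is shown to be an optimal scalar $1$-Lipschitz adversarial regularizer. Further results concern star body gauges \cite{Leong} and quadratic or spectral regularizers \cite{Alberti,BK}. The limitations in \cite{Banert,Liu} arise from the form of the variational model, whereas ours arises from the training. We are not aware of an earlier description of the nonlinear Lipschitz minimizers of \eqref{eq:risk}. Informally, the effect is an instance of shortcut learning \cite{Geirhos}: the regularizer detects that a signal has been truncated.

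Our main tool, Lemma~\ref{lem:lower}, lowers a Lipschitz map pointwise in norm while keeping its values on a given set. For scalar maps this can be done with McShane's formula \cite{McShane} and lattice operations, which are not available for vector-valued maps. Kirszbraun's theorem \cite{Kirszbraun,Valentine} provides an extension that vanishes outside the balls in (a). That extension may be larger inside the balls, so it need not reduce the loss. We instead prove a maximum principle, using the inner product comparison from the classical proofs of Kirszbraun's theorem. Other optimality and proximity conditions for vector-valued extensions are studied in \cite{SS,Ciosmak}.

\subsection{Outline}

Section~\ref{sec:theory} sets up the training problem, describes its minimizers and derives the bounds for the reconstruction. Section~\ref{sec:app} contains the example and relates the results to the experiments in \cite{HKT}. Section~\ref{sec:summary} gives a short summary.

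\section{Theory}\label{sec:theory}

In what follows, $\X$ and $\Y$ are real separable Hilbert spaces and $t_+\coloneqq\max\{t,0\}$. The support of a Borel measure is the smallest closed set of full measure. We use Kirszbraun's theorem in the following form \cite{Kirszbraun,Valentine}: every $L$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space.

\subsection{Training problem}\label{sec:train}

Unless stated otherwise, we work under the following conditions.

\begin{assumption}\mbox{}
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item\label{b1} $\xi,z_1,\dots,z_J$ are jointly distributed random elements of $\X$ with finite second moments. We write $\mu$ for the law of $\xi$, $S$ for its support, and $Z$ for the union of the supports of the laws of the $z_j$.
\item\label{b2} $Z$ is contained in a closed subspace $\U\subseteq\ker(\Ao)^\perp$. We write $\Po$ for the orthogonal projection onto $\U^\perp$.
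\item\label{b3} $\kappa\in\{0,1\}$, $L>\kappa$ and $\ell\coloneqq L-\kappa$. The class $\cls$ consists of all $\nn\colon\X\to\X$ for which $\pp\coloneqq\nn-(1-\kappa)\Id$ is $L$-Lipschitz.
\end{enumerate}
\end{assumption}

The perturbations \eqref{eq:tsvd} satisfy \ref{b2}, with $\U$ the closed span of the singular vectors retained at the smallest threshold. Condition \ref{b2} is not used before Section~\ref{sec:bounds}. The cases $\kappa=0$ and $\kappa=1$ correspond to the two architectures in \cite[Section~3.2]{HKT}, with and without addition of the input to the output. The class $\cls$ idealizes an architecture whose only limitation is its Lipschitz bound. We always denote the residual by $\No\coloneqq\nn-\Id$, so that $\pp=\No+\kappa\Id$.

Let $\nu$ be the sum of the laws of $\xi,z_1,\dots,z_J$. Its support is $S\cup Z$. We write $\norm{\cdot}_\nu$ for the norm of $L^2(\nu;\X)$.

\begin{lemma}[Existence]\label{lem:exist}
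The loss $\risk$ has a minimizer $\nn$ in $\cls$, and every minimizer satisfies
\begin{equation}\label{eq:growth}
 \norm{\nn'-\nn}_\nu^2\le\risk(\nn')-\risk(\nn)\qquad\text{for all }\nn'\in\cls\,.
\end{equation}
In particular, all minimizers agree on $S\cup Z$ and share the quantities
\begin{equation}\label{eq:rho}
 M\coloneqq\sup_{z\in Z}\norm{\No(z)}\,,\qquad \rho\coloneqq M/\ell\,.
\end{equation}
Moreover, $M\le D\coloneqq\sup\{\norm{x-z}\mid x\in S,\ z\in Z\}$.
\end{lemma}

\begin{proof}
The class $\cls$ is convex, $\risk$ is finite on it, and for $t\in[0,1]$ we have
\begin{equation}\label{eq:para}
 \risk((1-t)\nn+t\nn')=(1-t)\risk(\nn)+t\risk(\nn')-t(1-t)\norm{\nn'-\nn}_\nu^2\,.
\end{equation}
The choice $t=1/2$ shows that a minimizing sequence is Cauchy in $L^2(\nu;\X)$. A subsequence converges $\nu$-almost everywhere, hence on a dense subset of $S\cup Z$, and by the uniform Lipschitz bound on all of $S\cup Z$. Kirszbraun's theorem extends the limit to an element of $\cls$, which is a minimizer. Inserting a minimizer $\nn$ in \eqref{eq:para}, subtracting $\risk(\nn)$, dividing by $t$ and letting $t\to0$ gives \eqref{eq:growth}.

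Now let $D<\infty$. At an input $w\in\{\xi,z_1,\dots,z_J\}$, the loss compares $\pp(w)$ with $\xi-(1-\kappa)w$. Almost surely this target lies in a closed convex set $K$, namely the ball of radius $D$ around zero if $\kappa=0$, and the closed convex hull of $S$ if $\kappa=1$. Composing $\pp$ with the metric projection onto $K$ increases neither the Lipschitz constant nor the loss. Uniqueness on $Z$ gives $\pp(Z)\subseteq K$, and thus $M\le D$ in both cases.
\end{proof}

\subsection{Structure of the trained regularizer}

We first consider maps on a finite set whose values cannot be reduced one at a time.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $\emptyset\ne F_0\subseteq F\subseteq\X$ be finite, and let $\No\colon F\to\X$ be such that $\pp=\No+\kappa\Id$ is $L$-Lipschitz. Suppose that for no $x\in F\setminus F_0$ can $\norm{\No(x)}$ be decreased by changing only the value at $x$ while keeping this Lipschitz bound. Then, for every $a\in\X$,
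\begin{equation}\label{eq:max}
 \max_{x\in F}\bigl(\norm{\No(x)}^2-\ell^2\norm{x-a}^2\bigr)
 \le\max_{z\in F_0}\bigl(\norm{\No(z)}^2-\ell^2\norm{z-a}^2\bigr)_+\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix $m\in(0,\ell)$ and set $f(x)\coloneqq\norm{\No(x)}^2-m^2\norm{x-a}^2$. We show that $f$ cannot attain a positive maximum over $F$ at a point of $F\setminus F_0$. Then \eqref{eq:max} follows by letting $m\to\ell$.

Assume that $x$ is such a point and put $n\coloneqq\No(x)$. Then
\begin{equation}\label{eq:pos}
 \norm{n}>m\norm{x-a}\,.
\end{equation}
Let $x_1,\dots,x_k$ be the points of $F\setminus\{x\}$ for which the Lipschitz inequality with $x$ is an equality. Set $d_i\coloneqq x_i-x$ and $p_i\coloneqq\pp(x_i)-\pp(x)$, so that $\norm{p_i}=L\norm{d_i}>0$.

The convex hull of $n,-p_1,\dots,-p_k$ contains zero. Otherwise there would be $w\in\X$ with $\inner{w,n}<0$ and $\inner{w,p_i}>0$ for all $i$. Replacing $n$ by $n+tw$ with small $t>0$ would decrease $\norm{n}$ and every $\norm{p_i}$, and would preserve the finitely many strict Lipschitz inequalities. This contradicts the hypothesis. Hence there are $c_0,\dots,c_k\ge0$, not all zero, with
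\[
 c_0n=\sum_{i=1}^kc_ip_i\,.
\]
Expanding $\norm{p_i-p_j}^2\le L^2\norm{d_i-d_j}^2$ gives $\inner{p_i,p_j}\ge L^2\inner{d_i,d_j}$. We multiply by $c_ic_j$ and sum. With $d\coloneqq\sum_{i=1}^kc_id_i$ this yields
\begin{equation}\label{eq:drift}
 L\norm{d}\le c_0\norm{n}\,.
\end{equation}
Further, $\No(x_i)-n=p_i-\kappa d_i$ has norm at least $\ell\norm{d_i}$. Using first \eqref{eq:pos} and then \eqref{eq:drift}, we obtain
\begin{align*}
 \sum_{i=1}^kc_i\bigl(f(x_i)-f(x)\bigr)
 &=\sum_{i=1}^kc_i\bigl(\norm{p_i-\kappa d_i}^2-m^2\norm{d_i}^2\bigr)\\
 &\qquad+2\inner{n,c_0n-\kappa d}-2m^2\inner{x-a,d}\\
 &\ge(\ell^2-m^2)\sum_{i=1}^kc_i\norm{d_i}^2+2c_0\norm{n}^2-2(\kappa+m)\norm{n}\norm{d}\\
 &\ge(\ell^2-m^2)\sum_{i=1}^kc_i\norm{d_i}^2+\frac{2(\ell-m)}{L}\,c_0\norm{n}^2\,.
\end{align*}
The last expression is positive, because $n\ne0$, all $d_i\neq0$, and the $c_i$ do not all vanish. This contradicts the maximality of $f(x)$.
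\end{proof}

For $\nn\in\cls$ we define the function
\[
 H(x)\coloneqq\sup_{z\in Z}\bigl(\norm{\No(z)}^2-\ell^2\norm{x-z}^2\bigr)_+\in[0,\infty]\,,
\]
which depends only on the restriction of $\nn$ to $Z$.

\begin{lemma}[Lowering the residual]\label{lem:lower}
For every $\nn\in\cls$ there is $\nn^\flat\in\cls$ that agrees with $\nn$ on $Z$ and whose residual satisfies
\[
 \norm{\No^\flat(x)}^2\le\min\bigl\{\norm{\No(x)}^2,H(x)\bigr\}\qquad\text{for all }x\in\X\,.
\]
\end{lemma}

\begin{proof}
Choose a countable dense set $E\subseteq\X$ such that $E\cap Z$ is dense in $Z$. Write $E$ as an increasing union of finite sets $F_k$ that meet $Z$. Consider all maps $\No'\colon F_k\to\X$ such that
\begin{equation}\label{eq:constraints}
 \No'+\kappa\Id\text{ is $L$-Lipschitz},\qquad
 \No'=\No\text{ on }F_k\cap Z,\qquad
 \norm{\No'(\cdot)}\le\norm{\No(\cdot)}\text{ on }F_k\,.
\end{equation}
They form a closed convex subset of the Hilbert space $\X^{F_k}$, which contains the restriction of $\No$. Let $\No_k$ be the element minimizing $\sum_{x\in F_k}\norm{\No'(x)}^2$.

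Decreasing the norm of a single value outside $Z$ preserves the last two conditions in \eqref{eq:constraints}. Therefore Lemma~\ref{lem:max} applies to $\No_k$, with $F_k\cap Z$ as the distinguished subset, and gives
\begin{equation}\label{eq:finite}
 \norm{\No_k(x)}^2\le H(a)+\ell^2\norm{x-a}^2\qquad\text{for all }x\in F_k,\ a\in\X\,.
\end{equation}
For each $x\in E$, the values $\No_k(x)$ are eventually defined and bounded in norm by $\norm{\No(x)}$. Along a diagonal subsequence they converge weakly to some $\No^\flat(x)$ for all $x\in E$. By weak lower semicontinuity of the norm, $\No^\flat$ satisfies \eqref{eq:constraints} and \eqref{eq:finite} with $E$ in place of $F_k$. Its continuous extension satisfies them with $\X$ in place of $F_k$. It remains to take $x=a$ in \eqref{eq:finite} and to set $\nn^\flat\coloneqq\Id+\No^\flat$.
\end{proof}

\begin{theorem}[Zero set of the learned term]\label{thm:zero}
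Every minimizer $\nn$ of $\risk$ in $\cls$ satisfies
\begin{equation}\label{eq:main}
 \norm{\No(x)}^2\le\sup_{z\in Z}\bigl(\norm{\No(z)}^2-\ell^2\norm{x-z}^2\bigr)_+
\end{equation}
for all $x\in S$, and at least one minimizer satisfies \eqref{eq:main} for all $x\in\X$. If $\kappa=0$, then at every point $x$ where \eqref{eq:main} holds,
\begin{equation}\label{eq:zero}
 \nn(x)\ne x\quad\Longleftrightarrow\quad\norm{x-z}<\norm{\No(z)}/L\ \text{ for some }z\in Z\,.
\end{equation}
\end{theorem}

\begin{proof}
Passing from $\nn$ to $\nn^\flat$ does not increase the first term in \eqref{eq:risk} and leaves the other terms unchanged. Thus $\nn^\flat$ is a minimizer, and it satisfies \eqref{eq:main} on $\X$. By Lemma~\ref{lem:exist} it agrees with $\nn$ on $S\cup Z$, which gives \eqref{eq:main} for $\nn$ on $S$.

The implication from left to right in \eqref{eq:zero} follows from \eqref{eq:main}. The converse follows from $\norm{\No(x)}\ge\norm{\No(z)}-L\norm{x-z}$.
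\end{proof}

We call a minimizer \emph{lowered} if it satisfies \eqref{eq:main} on all of $\X$. If $S=\X$, the minimizer is unique and lowered.

\subsection{Bounds for the reconstruction}\label{sec:bounds}

Under \ref{b2} we have $\norm{x-z}^2=\norm{(\Id-\Po)x-z}^2+\norm{\Po x}^2$ for all $z\in Z$. The condition in \eqref{eq:zero} thus depends on the truncated part $\Po x$ only through its length. Likely and unlikely directions of $\Po x$ are treated alike.

In this subsection we assume $M<\infty$ and treat two cases at once:
\begin{center}
$\nn$ is any minimizer and $G\coloneqq S$, \quad or \quad $\nn$ is a lowered minimizer and $G\coloneqq\X$.
\end{center}
In both cases, Theorem~\ref{thm:zero} and \eqref{eq:rho} give
\begin{equation}\label{eq:layer}
 \nn(x)=x\qquad\text{for all }x\in G\text{ with }\norm{\Po x}\ge\rho\,.
\end{equation}
Fix $\delta\ge0$ and $y_\delta\in\Y$, and set $T\coloneqq\{x\in C\cap G\mid\norm{\Po x}\ge\rho\}$.

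\begin{theorem}[Arbitrary penalty]\label{thm:general}
Let $\lambda>0$ and $\Qreg\colon\X\to[0,\infty]$. Every DD-Morozov solution $\hat x$ satisfies
\begin{equation}\label{eq:compare}
 \frac{1}{2\lambda}\norm{\No(\hat x)}^2+\Qreg(\hat x)\le\inf_{x\in T}\Qreg(x)\,.
\end{equation}
If $T$ contains a minimizer of $\Qreg$ over $C$, then this minimizer is a DD-Morozov solution, and every DD-Morozov solution minimizes $\Qreg$ over $C$.
\end{theorem}

\begin{proof}
By \eqref{eq:layer} we have $\reg=\lambda\Qreg$ on $T\subseteq C$, which gives \eqref{eq:compare}. The other claims follow because $\reg\ge\lambda\Qreg$ on $C$.
\end{proof}

For the squared norm we can also treat classical solutions close to $\U$. We use the ill-posedness condition
\begin{equation}\label{eq:ill}
 \inf\{\norm{\Ao e}\mid e\in\U^\perp,\ \norm{e}=1\}=0\,.
\end{equation}
It holds whenever $\ker(\Ao)\ne\{0\}$. It also holds for \eqref{eq:tsvd} with positive thresholds if $\Ao$ is compact and $\dim\X=\infty$, because $\U$ is then finite-dimensional.

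\begin{theorem}[Quadratic penalty]\label{thm:quad}
Let $\Qreg=\norm{\cdot}^2/2$ and $\lambda>0$, and assume \eqref{eq:ill}. Let $C$ have more than one element, and let $x_0$ be the classical Morozov solution, that is, the element of $C$ of minimal norm. Suppose that $G$ contains a ball around zero of radius larger than $(\norm{x_0}^2+\rho^2)^{1/2}$. Then every DD-Morozov solution $\hat x$ satisfies
\begin{equation}\label{eq:twosided}
 \frac{\norm{\No(x_0)}-\sqrt\lambda\,\rho}{L+\kappa}
 \le\norm{\hat x-x_0}
 \le\bigl(\rho^2-\norm{\Po x_0}^2\bigr)_+^{1/2}
 \le\frac{M}{L-\kappa}\,.
\end{equation}
\end{theorem}

\begin{proof}
Put $\gamma\coloneqq(\rho^2-\norm{\Po x_0}^2)_+^{1/2}$. We first show that
\begin{equation}\label{eq:competitor}
 \inf_{x\in T}\norm{x}^2\le\norm{x_0}^2+\gamma^2\,.
\end{equation}
If $\norm{\Po x_0}\ge\rho$, then $x_0\in T$ and we are done. So let $\norm{\Po x_0}<\rho$.

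Suppose that $\ker(\Ao)$ contains a unit vector $e$. Then $\Po e=e$ and $x_0\perp e$. The point $x=x_0+\gamma e\in C$ satisfies $\norm{\Po x}=\rho$ and $\norm{x}^2=\norm{x_0}^2+\gamma^2$. Hence $x\in T$, which gives \eqref{eq:competitor}.

Suppose instead that $\Ao$ is injective. By strict convexity of the balls in $\Y$, the midpoint $x_1$ of two distinct points of $C$ satisfies $\norm{\Ao x_1-y_\delta}<\delta$. For small $t>0$, the point $x_t\coloneqq(1-t)x_0+tx_1$ then satisfies $\norm{\Ao x_t-y_\delta}<\delta$ and $\norm{\Po x_t}<\rho$. By \eqref{eq:ill} there is a unit vector $e\in\U^\perp$ with
\[
 2\rho\norm{\Ao e}\le\delta-\norm{\Ao x_t-y_\delta}\,.
\]
By continuity there is $s\in[0,2\rho]$ with $\norm{\Po x_t+se}=\rho$. Then $x_t+se\in C$, and
\[
 \norm{x_t+se}^2=\norm{(\Id-\Po)x_t}^2+\rho^2\to\norm{x_0}^2+\gamma^2\qquad\text{as }t\to0\,.
\]
For small $t$ these points lie in $G$, and hence in $T$. This proves \eqref{eq:competitor}.

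Since $x_0$ is the projection of zero onto the closed convex set $C$, we have $\norm{\hat x-x_0}^2\le\norm{\hat x}^2-\norm{x_0}^2$. Together with \eqref{eq:compare} and \eqref{eq:competitor} this yields
\[
 \norm{\hat x-x_0}^2+\lambda^{-1}\norm{\No(\hat x)}^2\le\gamma^2\,.
\]
The upper bounds follow. We also get $\norm{\No(\hat x)}\le\sqrt\lambda\,\rho$, which gives the lower bound because $\No$ is $(L+\kappa)$-Lipschitz.
\end{proof}

If $C$ is a single point, the upper bounds in \eqref{eq:twosided} hold trivially.

\begin{corollary}[Sharpness]\label{cor:sharp}
Let $\kappa=0$, $\dim\X<\infty$, $\ker(\Ao)\ne\{0\}$ and $\Qreg=\norm{\cdot}^2/2$, and let $\nn$ be a lowered minimizer. For every $\delta\ge0$, the supremum of $\norm{\hat x-x_0}$ over all $\lambda>0$, all data with $C\ne\emptyset$ and all DD-Morozov solutions $\hat x$ equals $M/L$.
\end{corollary}

\begin{proof}
Solutions exist by continuity and coercivity. Every $z\in Z$ equals $x_0$ for suitable data. Indeed, for $z=0$ take $y_\delta=0$. Otherwise use \ref{b2} to write $z=\Ao^*p$, and take $y_\delta=\Ao z+\delta p/\norm{p}$. Then $z\in C$, and for all $x\in C$ we have
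\[
 \inner{z,x-z}=\inner{p,\Ao x-y_\delta}+\delta\norm{p}\ge0\,.
\]
Now let $\norm{\No(z)}\to M$ and $\lambda\to0$ in \eqref{eq:twosided}.
\end{proof}

\begin{remark}[Errors and rates]
In the situation of Theorem~\ref{thm:quad}, the error for the true signal $x$ satisfies
\[
 \norm{\hat x-x}\ge\norm{x_0-x}-\rho\ge\norm{(\Id-\Ao^+\Ao)x}-\frac{D}{L-\kappa}\,,
\]
where $\Ao^+$ is the pseudoinverse. For bounded training data, the possible gain from learning therefore tends to zero as the Lipschitz bound is relaxed, however $\lambda>0$ is tuned.

Next, keep $\mu$ and $\U$ fixed, but let the training noise, $L$ and $\lambda>0$ depend on $\delta$. Suppose that $x^+=\Ao^+\Ao x$ is an interior point of $S$ and that $\limsup_{\delta\to0}\rho<\norm{\Po x^+}$. The classical solutions $x_0$ converge to $x^+$ as $\delta\to0$, so Theorem~\ref{thm:general} gives $\hat x=x_0$ for all small $\delta$. The learned and the classical method then have exactly the same convergence rate.
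\end{remark}

\begin{remark}[The case $\lambda=0$ and NETT]
For $\lambda=0$, every point of $T$ is a DD-Morozov solution. Property \eqref{eq:layer} also applies to NETT. If a minimizer of $\norm{\Ao x-y_\delta}^2/2+\lambda\Qreg(x)$ lies in $G$ and satisfies $\norm{\Po x}\ge\rho$, then it remains a minimizer after any positive multiple of $\norm{\No(x)}^2$ is added.
\end{remark}

\subsection{Inexact training}

In infinite dimensions, an exact minimizer need not be weakly continuous, as is assumed in \cite{HKT} to obtain solutions of \eqref{eq:dd}. However, composing $\pp$ from the right with finite-rank orthogonal projections that converge pointwise to $\Id$ gives weakly continuous elements of $\cls$. By dominated convergence, their loss tends to the minimum. The next theorem covers these networks and any other asymptotically optimal family in $\cls$.

\begin{theorem}[Near-minimizers and random training sets]\label{thm:inexact}
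Let $M<\infty$ and $G=S$, and fix $\lambda>0$, $\delta$ and $y_\delta$. Let $\nn_k\in\cls$ satisfy $\risk(\nn_k)\to\min_\cls\risk$, and let $\hat x_k$ be DD-Morozov solutions for $\nn_k$. Then $\limsup_k\Qreg(\hat x_k)\le\inf_T\Qreg$. Under the hypotheses of Theorem~\ref{thm:quad},
\[
 \limsup_{k\to\infty}\norm{\hat x_k-x_0}\le\bigl(\rho^2-\norm{\Po x_0}^2\bigr)_+^{1/2}\,.
\]
The condition $\risk(\nn_k)\to\min_\cls\risk$ holds almost surely if $S\cup Z$ is bounded and $\nn_k$ minimizes over $\cls$ the empirical loss of the first $k$ members of a sequence of independent copies of $(\xi,z_1,\dots,z_J)$.
\end{theorem}

\begin{proof}
Let $\nn$ be a minimizer of $\risk$. The difference $\nn_k-\nn$ is $2L$-Lipschitz. For $x\in S$, averaging over the ball $B_r(x)$ of radius $r>0$ therefore gives
\begin{equation}\label{eq:smallball}
 \norm{\nn_k(x)-\nn(x)}\le2Lr+\mu(B_r(x))^{-1/2}\norm{\nn_k-\nn}_\nu\,.
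\end{equation}
By \eqref{eq:growth} it follows that $\nn_k(x)\to\nn(x)$. For $x\in T$ we conclude from \eqref{eq:layer} that
\[
 \lambda\Qreg(\hat x_k)\le\frac12\norm{\nn_k(x)-x}^2+\lambda\Qreg(x)\to\lambda\Qreg(x)\,.
\]
This is the first claim. The second follows from \eqref{eq:competitor} and $\norm{\hat x_k-x_0}^2\le\norm{\hat x_k}^2-\norm{x_0}^2$.

For the last claim, let $\risk_k$ be the averaged empirical loss. Since $\Id\in\cls$, we have $\risk_k(\nn_k)\le JD^2$. Thus the residual of $\nn_k$ has norm at most $\sqrt JD$ at some training signal, and the $\nn_k$ are uniformly bounded on $S\cup Z$. The integrands in \eqref{eq:risk} belonging to $\nn$ and to all $\nn_k$ are then uniformly bounded and uniformly Lipschitz on $S\times Z^J$. On a separable metric space, empirical means converge almost surely to expectations, uniformly over all functions with a common bound and Lipschitz constant \cite[Theorems~11.3.3 and 11.4.1]{Dudley}. Hence, almost surely,
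\[
 \risk(\nn_k)=\risk_k(\nn_k)+o(1)\le\risk_k(\nn)+o(1)=\risk(\nn)+o(1)\,.\qedhere
\]
\end{proof}

Without a Lipschitz bound, a simpler argument identifies the limiting regularizer in \cite[Theorem~2.4]{HKT} for asymptotically optimal training. The conditions on the limit $\nn$ below follow from (A1) and (A2) in \cite[Assumption~2.1]{HKT}.

\begin{theorem}[Unconstrained training]\label{thm:free}
Let $\risk_n$ be losses satisfying \ref{b1} and \ref{b2}, with a common signal law $\mu$ and subspaces $\U_n$ such that $\mu(\U_n)=0$. Let $\nn_n$ be Borel maps with $\risk_n(\nn_n)-\inf\risk_n\to0$, where the infimum is over all Borel maps. Suppose that $\nn_n(x)\rightharpoonup\nn(x)$ for all $x$, with $\nn$ weakly continuous. Then $\reg=\lambda\Qreg$ on $S$. In particular, if $\lambda>0$ and $S$ contains a $\Qreg$-minimizing solution of $\Ao x=y$, then every $\reg$-minimizing solution is $\Qreg$-minimizing.
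\end{theorem}

\begin{proof}
Replacing $\nn_n$ by the identity outside $\U_n$ removes the first term of the loss and keeps the others. Therefore $\E\norm{\nn_n(\xi)-\xi}^2\to0$. Weak lower semicontinuity of the norm and Fatou's lemma give $\E\norm{\nn(\xi)-\xi}^2=0$. Thus $\nn=\Id$ on a dense subset of $S$, and by weak continuity on $S$. The last claim follows because $\reg\ge\lambda\Qreg$ everywhere.
\end{proof}

\section{Application}\label{sec:app}

The bound $M/L$ leaves open whether an intermediate value of $L$ always helps. We now show that it need not, even when the data determine the signal almost exactly.

\subsection{An example in which no Lipschitz bound helps}

\paragraph{Forward operator and signals:}
Let $\X=\R^2$, $\Y=\R$, $\Ao(u,v)=u$, $\Qreg=\norm{\cdot}^2/2$ and $\kappa=0$. Fix $\varepsilon\in(0,1/10]$. Let $t$ be uniform on $[-1,1]$ and $u=\varepsilon t$. Given $u$, let $v$ have the density $p(v|u)$ on $[-1,1]$ proportional to $\exp(-(v-t)^2/(2\varepsilon^2))$.

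The signal $\xi=(u,v)$ has a symmetric law with support $S=[-\varepsilon,\varepsilon]\times[-1,1]$. Restricting a centered Gaussian to an interval containing zero does not increase its second moment. Hence $\E(v-t)^2\le\varepsilon^2$.

\paragraph{Network training:}
Let $0\le\delta\le\varepsilon^2$, and let the noise $\eta$ be symmetric, independent of $\xi$ and bounded by $\delta$. We take $J=1$ and a threshold $\alpha_1\le1$, so that \eqref{eq:tsvd} becomes $z_1=(u+\eta,0)$. By the mean error of a reconstruction we mean its root mean square distance from $\xi$.

\begin{theorem}[Failure for all parameters]\label{thm:example}
Let $\nn$ be any minimizer of $\risk$ in $\cls$.
\begin{enumerate}
\item For all $L>0$, $\lambda>0$, $(u,v)\in S$ and data with $\abs{y_\delta-u}\le\delta$, every DD-Morozov solution $(\hat u,\hat v)$ satisfies $\abs{\hat v}\le2\varepsilon$. Every measurable choice of solutions has mean error at least $1/\sqrt3-3\varepsilon$.
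\item For all sufficiently large $L$, the post-processed reconstruction $\nn(z_1)$ has mean error at most $2\varepsilon$.
\item Let $\delta=0$, and train instead with $z_1=(u,v')$, where $v'$ is the second coordinate of an independent copy of $\xi$. For all sufficiently large $L$ and sufficiently small $\lambda>0$, every measurable choice of DD-Morozov solutions has mean error at most $2\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By symmetry, $x\mapsto-\nn(-x)$ is a minimizer. By convexity, so is the odd part of $\nn$. Its residual vanishes at zero, which gives $M\le L(\varepsilon+\delta)$. Thus $\rho\le2\varepsilon$ for every $L$.

The classical solution is $x_0=(u_0,0)$ with $\abs{u_0}\le\abs{u}\le\varepsilon$. Hence $(u_0,2\varepsilon)\in T$, and \eqref{eq:compare} gives $\hat u^2+\hat v^2\le u_0^2+4\varepsilon^2$. Since $\abs{\hat u}\ge\abs{u_0}$, we obtain $\abs{\hat v}\le2\varepsilon$. The error bound follows from $(\E v^2)^{1/2}\ge(\E t^2)^{1/2}-\varepsilon=1/\sqrt3-\varepsilon$.

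(b) Let $c$ be the projection of $\R$ onto $[-2,2]$, and choose $K>0$ such that $\abs{v}<1/K$ has probability at most $\varepsilon^2$. The residual
\[
 \No'(u,v)\coloneqq\bigl(0,\ c(u/\varepsilon)(1-K\abs{v})_+\bigr)
\]
is Lipschitz, so $\Id+\No'\in\cls$ for large $L$. The first term of its loss is at most $\varepsilon^2$. The second equals $\E\eta^2+\E(t-v+\eta/\varepsilon)^2\le\varepsilon^4+2\varepsilon^2$. Therefore $\E\norm{\nn(z_1)-\xi}^2\le\risk(\nn)\le4\varepsilon^2$.

(c) Let $h(u)\coloneqq\E[v|u]$, and let $q$ be the marginal density of $v$. Up to an additive constant, the loss is
\[
 \frac1{2\varepsilon}\int_S\Bigl(p(v|u)\norm{\No(u,v)}^2+q(v)\norm{\No(u,v)-(0,h(u)-v)}^2\Bigr)\,du\,dv\,.
\]
The integrand is minimized pointwise by
\[
 \No_*(u,v)=\bigl(0,\ w(u,v)(h(u)-v)\bigr)\,,\qquad w(u,v)\coloneqq\frac{q(v)}{p(v|u)+q(v)}\,.
\]
The functions $h$ and $w$ are smooth on the compact rectangle $S$, and $w\ge w_0>0$ there. Thus $\No_*$ has a Lipschitz extension, and for large $L$ Lemma~\ref{lem:exist} gives $\No=\No_*$ on $S$.

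Comparing a solution $(u,\hat v)$ with $(u,h(u))\in S$ yields
\[
 \norm{\No(u,\hat v)}^2+\lambda\hat v^2\le\lambda h(u)^2\le\lambda\,.
\]
Hence $(u,\hat v)\in S$ and $\abs{\hat v-h(u)}\le\sqrt\lambda/w_0$. Since $\E(v-h(u))^2\le\E(v-t)^2\le\varepsilon^2$, the claim holds for $\lambda\le w_0^2\varepsilon^2$.
\end{proof}

By (b), the trained network does contain the missing information. Part (c) uses the same network class, loss and variational problem, and shows that the failure is caused by the perturbations. Exchanging components between samples is a familiar way of producing negative examples in contrastive learning; see, for example, \cite{HM}.

\subsection{Discussion}

\paragraph{Theory versus numerics:}
The experiments on photoacoustic attenuation correction in \cite{HKT} use block signals, total variation (TV) as $\Qreg$, and thresholds of at least $0.1$ at every noise level. Theorem~\ref{thm:general} does not require $S$ to have interior points, so it allows $S$ to be a set of block signals. For the minimizers studied here, a TV-Morozov solution in $S$ whose truncated part has norm at least $\rho$ is also a DD-Morozov solution. This is consistent with \cite[Table~1]{HKT}. With network initialization, the reported Morozov errors are $0.0877\pm0.046$ for TV and $0.0866\pm0.044$ for TV with the learned term. Our theorems do not cover that computation, which uses a fixed U-Net, a fixed training set and a local solver.

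\paragraph{Scope of the results:}
Outside $S\cup Z$ the loss does not determine the network. If $S$ is small, the architecture or the optimizer may select a more useful minimizer than a lowered one, and a proof of such a benefit must use this selection. Theorem~\ref{thm:inexact} is asymptotic and keeps $\lambda$ fixed. The estimate \eqref{eq:smallball} involves probabilities of small balls, so the required training sets may be very large in high dimension. Networks without the residual connection and with $L\le1$ are not covered.

\section{Summary}\label{sec:summary}

We described the Lipschitz-constrained minimizers of the training loss of DD-Morozov regularization by means of a maximum principle. With truncated SVD perturbations, the learned term vanishes on the support of the signal distribution beyond distance $M/(L-\kappa)$ from the retained subspace. For ill-posed problems with the squared norm penalty, it moves the reconstruction by at most this distance. This holds for every minimizer under a support condition, and for at least one minimizer in general. In the planar example no tuning of $L$ and $\lambda$ helps, whereas perturbations that leave the retained subspace give accurate reconstructions from exact data.

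\end{document}
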